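# A Converse IQC Theorem for Neural Network Feedback Systems with Dynamic LTI Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A converse theorem is proved for the integral quadratic constraint (IQC) analysis of a discrete-time linear plant in feedback with a neural network and a linear time-invariant (LTI) perturbation. The network may be any memoryless, time-invariant map that vanishes at the origin. The perturbation is norm-bounded and may have any number of full or repeated dynamic blocks. The first theorem shows that every continuous frequency-domain inequality of degree two obeyed by a memoryless map follows, up to an arbitrarily small error, from one quadratic constraint on a finite time window. The second concerns well-posed, nominally stable loops. Their $\ell_2$ gain from state disturbances is bounded uniformly over the perturbations if and only if a linear matrix inequality is feasible for some window constraint on the network and some IQC on the perturbation. All valid window constraints must be admitted, and the window length is bounded explicitly. For one full block, it follows that the small-gain test with a frequency-dependent scaling is exact for these nonlinear loops. Two ReLU examples illustrate the results.

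## I. Introduction

Robustness certificates for neural network (NN) controllers are commonly built by separation. The network is replaced by quadratic constraints (QCs), the unmodeled dynamics are replaced by IQCs [2], and a linear matrix inequality (LMI) is solved for the remaining linear system. Yin, Seiler and Arcak [1] developed this approach from the network QCs of [3], and applied it to a vehicle with a norm-bounded LTI actuator perturbation. It has since been used to impose stability margins during training [4].

In [1], the certificate improves when sector bounds are supplemented by constraints linking consecutive time steps. This raises the question of whether better constraints can certify every robustly stable loop, or whether separation itself loses something. There is reason to expect a loss. A nonlinear loop moves energy between frequencies. An IQC sees only averaged spectra, whereas an LTI perturbation must respect its bound at each frequency of a single signal.

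Existing converse results fall into two groups. In the first, the nominal system is linear. Quadratic separation is then exact [5], [6], frequency-dependent scalings are exact for arbitrarily slow time variation [7], and converse IQC and multiplier theorems are given in [8], [9]. In the second, the nominal system is nonlinear, but the perturbation may be nonlinear or time-varying too [10], [11]. See [12] for a comparison. The closest technique is the S-procedure of Megretski and Treil [13], which adds widely separated signals to make their *integrated* cross terms vanish. We know of no converse theorem for a general nonlinear loop whose perturbations are required to be LTI.

This paper supplies one, in three steps. First, Theorem 1 reduces continuous frequency-domain inequalities of degree two for a memoryless map to QCs on a finite window. Its proof controls the cross terms *frequency by frequency*, using only time shifts. Signals are never scaled or negated, since neither operation preserves the graph of a nonlinear map. Second, Theorem 2 shows that the LMI test is equivalent to a uniform $\ell_2$ gain bound, globally or on a given region. Third, Corollary 1 gives an exact scaled small-gain theorem for one full block.

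The results cover dynamic perturbations, not constant real parameters. The test admits all valid window QCs for the given network, and the perturbation IQC may be soft. We do not claim that a fixed library of QCs suffices, or that the test is efficient. For comparison, Zames–Falb multipliers alone are not necessary for absolute stability [14].

Two ideas come from other fields. Lemma 2 is an amplitude version of the polarization lemma of Sahai and Vadhan [15]. Lemma 4 absorbs unwanted signs as in measurement-based quantum computation [16].

Section II treats memoryless maps, Section III treats the uncertain loop, and Section IV gives examples.

*Notation:* $\mathbb T$ is the unit circle and $\mathbb T_+$ is its upper half. All integrals use uniform probability measures. The transform of a sequence is $\hat w(\lambda)=\sum_k w(k)\lambda^k$, so $\lambda$ is the unit delay. $\mathbb{RH}_\infty$ denotes the real-rational matrices with no poles in $|\lambda|\le1$. The Euclidean or Frobenius norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the $\ell_2$ or $L_2$ norm of a signal or function, and the induced norm of a constant matrix. For $0\in\mathcal W\subset\mathbb R^n$, $c_{00}(\mathcal W)$ is the set of finitely supported sequences $\mathbb Z\to\mathcal W$. Finally,
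$$\Psi_L(\lambda):=\begin{bmatrix}I&\lambda I&\cdots&\lambda^{L-1}I\end{bmatrix}^\top,\qquad F_L(\lambda):=\tfrac1L\,|1+\lambda+\dots+\lambda^{L-1}|^2$$
are the window filter and the Fejér kernel.

## II. Completeness of Quadratic Constraints

### A. Problem Formulation

Let $\mathcal W\subset\mathbb R^n$ be any set containing $0$. In Section III it will be the graph of the network.

**Definition 1.** A real symmetric matrix $M$ is a *window QC of length $L$* for $\mathcal W$ if $r^\top Mr\ge0$ for all $r\in\mathcal W^L$.

Sector constraints have $L=1$. Summing over windows and using Parseval's identity shows that a window QC implies
$$\int_{\mathbb T}\hat w^*\Psi_L^*M\Psi_L\hat w\ge0 \tag{1}$$
for every square-summable $w$ with values in $\mathcal W$.

**Definition 2.** Let $\Phi:\mathbb T\times\mathbb C^n\to\mathbb R$ be continuous, with $\Phi(\bar\lambda,\bar v)=\Phi(\lambda,v)$ and $\Phi(\lambda,cv)=|c|^2\Phi(\lambda,v)$ for $c\in\mathbb C$. It is a *spectral constraint* for $\mathcal W$ if
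$$\int_{\mathbb T}\Phi(\lambda,\hat w(\lambda))\ge0\qquad\forall w\in c_{00}(\mathcal W).$$

The function $\Phi$ need not be quadratic in $v$. It may, for example, be a minimum of quadratic forms. The goal is to derive any spectral constraint from a window QC.

### B. Signal Representation: Sums of Shifted Copies

The set $c_{00}(\mathcal W)$ is closed under shifts and under sums with disjoint supports. We represent very long shifts by auxiliary signs.

A *base* is a space $\Omega=\mathbb T_+\times\{\pm1\}^j$ with $j\ge0$. A *monomial* on it is a function $\lambda^l s_{i_1}\cdots s_{i_b}$, where $l\in\mathbb Z$ and the $s_i$ are sign coordinates. When a base is enlarged to $\Omega'=\Omega\times\{\pm1\}^k$, the added signs are called *fresh*, and $\mathbb E$ denotes the average over them. The *fresh part* of a monomial is the product of its fresh signs.

**Definition 3.** An *array over $\Omega$* is a matrix function on an enlargement of $\Omega$ such that:

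1. up to one common positive factor, each entry is a possibly empty sum of monomials with coefficients $+1$;
2. the monomials in any one column have distinct fresh parts.

A *pair* $(f,g)$ is a $2\times1$ array in which $f$ and $g$ are each $N^{-1/2}$ times a sum of $N$ monomials.

Every pair satisfies $\mathbb E|f|^2=\mathbb E|g|^2=1$ at every point of $\Omega$.

Let $H$ be an array over $\Omega$ defined on $\Omega'$, and let $H'$ be an array over $\Omega'$. Then $HH'$ is an array over $\Omega$. Indeed, within a column of $HH'$, the newest signs identify the monomial and the row of $H'$. The older fresh signs then identify the monomial of $H$. Taking $H=\operatorname{diag}(f,g)$ shows that $(ff',gg')$ is a pair over $\Omega$ whenever $(f,g)$ is such a pair and $(f',g')$ is a pair over $\Omega'$.

**Lemma 1.** Let $\Phi$ be a spectral constraint for $\mathcal W$, and let $V=[\hat w_1\ \cdots\ \hat w_m]$ with $w_i\in c_{00}(\mathcal W)$. Every $m\times1$ array $h$ over $\mathbb T_+$ satisfies
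$$\int_{\mathbb T_+}\mathbb E\,\Phi(\lambda,Vh)\ge0 .$$

*Proof.* Drop the positive factor in $h$. Regard $h$ as a multilinear polynomial in its $k$ signs, and replace them by $z\in\mathbb T^k$. Define
$$Q(\lambda,z):=V(\lambda)h(\lambda,z)\prod_{i=1}^k\left(1+z_i^2+\dots+z_i^{2J-2}\right).$$
This is a sum of terms $\lambda^l\hat w_i(\lambda)z^\alpha$ with distinct multi-indices $\alpha\in\{0,\dots,2J-1\}^k$. Substitute $z_i=\lambda^{N^i}$. For large $N$ the terms are transforms of disjointly supported shifts of the $w_i$. Hence
$$\int_{\mathbb T}\Phi\big(\lambda,Q(\lambda,\lambda^N,\dots,\lambda^{N^k})\big)\ge0 .$$
As $N\to\infty$, the point $(\lambda,\lambda^N,\dots,\lambda^{N^k})$ becomes equidistributed in $\mathbb T^{k+1}$, because each nonconstant character eventually has mean zero. Taking the limit and dividing by $J^k$ gives
$$\int_{\mathbb T^{k+1}}\Phi\big(\lambda,V(\lambda)h(\lambda,z)\big)\prod_iF_J(z_i^2)\ge0 .$$
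As $J\to\infty$, the density $F_J(z_i^2)$ converges weakly to the uniform measure on $\{\pm1\}$. Conjugate symmetry allows $\mathbb T$ to be replaced by $\mathbb T_+$. ∎

### C. Pairs with Prescribed Overlap

Call a pair *aligned* if $(f,g)$ is at each point a complex multiple of a real vector. For such a pair, define the following functions on $\Omega$:
$$\tau:=\tfrac12\mathbb E|f^2-g^2|=\tfrac12\mathbb E\big||f|^2-|g|^2\big|,\qquad \beta:=\mathbb E|fg| .$$
We have $1-\tau=\mathbb E\min(|f|^2,|g|^2)$. This identity and the Cauchy–Schwarz inequality give
$$1-\tau\le\beta\le\sqrt{1-\tau^2}. \tag{2}$$
Thus $\tau\approx0$ means $g\approx\pm f$, while $\tau\approx1$ means that $f$ and $g$ have almost disjoint supports.

**Lemma 2.** For every base $\Omega$ and measurable $S\subset\Omega$, there is a sequence of aligned pairs over $\Omega$ with $\tau\to1_S$ in $L_1$.

*Proof.* Let $\mathcal E$ be the family of sets for which the claim holds. By (2), $\tau\to1_S$ is equivalent to $\beta\to1_{S^c}$. We use three operations that produce aligned pairs from aligned pairs. Different input pairs use different fresh signs, and $s,t$ are further fresh signs.

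- *Product.* The pair $(f_1f_2,\ g_1g_2)$ has $\beta=\beta_1\beta_2$.
- *Parity.* The pair $(f,g)=2^{-1/2}(f_1f_2+g_1g_2,\ f_1g_2+g_1f_2)$ has $f^2-g^2=\frac12(f_1^2-g_1^2)(f_2^2-g_2^2)$. Hence $\tau=\tau_1\tau_2$.
- *Exchange.* For $(f,g)=2^{-1/2}(f_1+g_1,\ t(f_1+sg_1))$, the difference $f^2-g^2$ is $0$ if $s=1$ and $2f_1g_1$ if $s=-1$. Hence $\tau=\beta_1/2$.

Parity shows that $\mathcal E$ is closed under intersections.

For complements, let $S\in\mathcal E$. Exchange gives pairs with $\tau\to\frac12 1_{S^c}$, almost everywhere along a subsequence. By (2), $\beta\to1$ on $S$ and $\limsup\beta\le\sqrt3/2$ on $S^c$. Take $l$-fold products, pass to the limit, and then let $l\to\infty$. This gives pairs with $\beta\to1_S$, so $S^c\in\mathcal E$.

The family $\mathcal E$ is also closed under $L_1$ limits of indicators. It is therefore enough to show that it contains a generating family of sets.

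Let $\chi$ be either $\lambda$ or a sign coordinate of $\Omega$. With fresh signs $s,s',t$, put
$$f=\tfrac12(1+s\chi)(1+s'\bar\chi),\qquad g=\tfrac12t(1+s)(1+s').$$
Here $g=0$ unless $s=s'=1$, in which case $g=2t$ and $f=1+\operatorname{Re}\chi$. The pair is therefore aligned. Its $l$-fold product has $1-\tau=b^{2l}$, where $b:=(1+\operatorname{Re}\chi)/2$.

Fix $c\in(0,1)$ and apply parity to $\lceil c^{-2l}\rceil$ copies of this product. Then, almost everywhere,
$$\tau=(1-b^{2l})^{\lceil c^{-2l}\rceil}\longrightarrow1_{\{b<c\}}\qquad(l\to\infty).$$
The sets $\{b<c\}$ generate the Borel sets of $\Omega$, because $\operatorname{Re}\lambda$ is injective on $\mathbb T_+$. ∎

### D. Pairs with Prescribed Phase

The next construction redraws the relative phase of a pair where it is far from a target. Elsewhere it leaves the phase almost unchanged, up to sign.

**Lemma 3.** Let $\theta:\Omega\to\mathbb R$ be measurable and let $\eta>0$. There are a pair $(f,g)$ over $\Omega$ and a measurable $\{\pm1\}$-valued function $\sigma$ on its domain such that $\|g-\sigma e^{i\theta}f\|<\eta$.

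*Proof.* We use pairs with $|f|=|g|$. For such a pair, defined on $\Omega'$, write $g^2=\xi e^{2i\theta}f^2$ with $|\xi|=1$. For $0<c\le2$, define
$$e_c(f,g):=\int_{\Omega'}|f|^2\min(|\xi-1|,c),\qquad c':=\int_{\mathbb T}\min(|z-1|,c)\,dz<c .$$
We claim that for each $\epsilon>0$ there is another pair with equal moduli such that
$$e_c(f_{\rm new},g_{\rm new})\le e_{c'}(f,g)+\epsilon. \tag{3}$$

Let $S:=\{|\xi-1|>c'\}\subset\Omega'$. By Lemma 2, take an aligned pair $(a,b)$ over $\Omega'$ whose $\tau$ is close to $1_S$. With a fresh sign $t$, put
$$f'=\frac{a+zb}{\sqrt2},\qquad g'=\frac{t(za+b)}{\sqrt2}.$$
For $z=\lambda^N$ this is a pair over $\Omega'$. Since $a\bar b$ is real, $|f'|=|g'|$. The new pair is $(ff',gg')$, and
$$e_c(ff',gg')=\int_{\Omega'}|f|^2\,\mathbb E\,\Lambda,\qquad \Lambda:=\min\big(|\xi g'^2-f'^2|,\ c|f'|^2\big).$$
The integrand is bounded and uniformly Lipschitz in $z$, so it can be approximated uniformly by trigonometric polynomials in $z$. By the Riemann–Lebesgue lemma, letting $N\to\infty$ replaces $z=\lambda^N$ by an independent uniform variable on $\mathbb T$. We bound this limit separately on $S^c$ and on $S$.

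On $S^c$, use $g'^2-f'^2=\frac12(z^2-1)(a^2-b^2)$. It gives $\mathbb E\Lambda\le|\xi-1|+2\tau$.

On $S$, replace whichever of $a,b$ has smaller modulus by zero. This changes each of $f'^2,g'^2$ by at most $\frac32|ab|$, so it changes $\Lambda$ by at most $3|ab|$. After the replacement,
$$\Lambda=\tfrac12\max(|a|^2,|b|^2)\min(|\xi z^{\pm2}-1|,c).$$
The average over $z$ of the original $\mathbb E\Lambda$ is therefore at most $c'+3\beta$.

The limit is consequently at most
$$e_{c'}(f,g)+\sup|f|^2\left(\int_{S^c}2\tau+\int_S3\beta\right).$$
The last term can be made arbitrarily small by Lemma 2 and (2). This proves (3).

Set $c_0=2$ and $c_{l+1}=c_l'$. The map $c\mapsto c'$ is continuous and has no positive fixed point, so $c_l\downarrow0$. The pair $(1,t)$ has $e_{c_l}\le c_l$. Applying (3) $l$ times gives a pair with
$$\int|g^2-e^{2i\theta}f^2|=e_2(f,g)\le c_l+l\epsilon .$$
Choose $l$ and then $\epsilon$ so that the right side is below $\eta^2$. The lemma follows from $\min_\pm|g\mp e^{i\theta}f|^2\le|g^2-e^{2i\theta}f^2|$. ∎

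### E. Arrays with a Prescribed Unitary Factor

Let $m=2^\nu$, and index the coordinates of $\mathbb C^m$ by $y\in\{0,1\}^\nu$. Let $X_l$ be the permutation matrix that flips bit $l$. For $b\in\{0,1\}^\nu$, let $Z_b=\operatorname{diag}((-1)^{b\cdot y})$. These matrices and $iI$ generate the *Pauli group*. Each member is a permutation matrix times a diagonal unitary, and it commutes or anticommutes with each $X_l$ and $Z_b$.

Every $m\times m$ unitary is a finite product of one-qubit gates and controlled-NOT gates [17]. One-qubit gates have Euler angle decompositions, and a controlled-NOT is conjugate to a diagonal matrix by a one-qubit gate. Hence every unitary is a finite product of matrices
$$e^{i\theta Z_b}\qquad\text{and}\qquad e^{i\pi X_l/4}\,e^{i\theta Z_b}\,e^{-i\pi X_l/4}. \tag{4}$$

**Lemma 4.** Let $U$ be a measurable function on $\mathbb T_+$ taking finitely many $m\times m$ unitary values, and let $\eta>0$. There is an array $H$ over $\mathbb T_+$ with
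$$\|H-aUR\|<\eta, \tag{5}$$
where $a$ and $R$ are measurable functions on the domain of $H$, $a$ is scalar with $\mathbb E|a|^2=1$, and $R$ takes values in the Pauli group.

*Proof.* Call a function on a base *elementary* if it is $e^{i\theta Z_b}$ with a measurable angle, or $e^{\pm i\pi X_l/4}$ with a measurable sign. Both matrices in (4) equal $I$ when $\theta=0$. Factor each value of $U$ as in (4), and set its angles to zero wherever $U$ takes another value. This expresses $U$ as a finite product of elementary functions. We prove (5) for all such products, over all bases, by induction on the number of factors.

For $e^{i\theta Z_b}$, Lemma 3 gives a pair with $g\approx\sigma e^{2i\theta}f$. Let $H$ be diagonal, with entry $g$ where $Z_b$ has entry $1$, and entry $f$ elsewhere. Then $H\approx(fe^{i\theta})e^{i\theta Z_b}R$, where $R=I$ if $\sigma=1$ and $R=-Z_b$ otherwise.

For $e^{\pm i\pi X_l/4}$, take a pair with $g\approx\sigma if$. Then
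$$H:=2^{-1/2}(fI+gX_l)\approx fe^{\sigma i\pi X_l/4}.$$
The two possible exponentials differ by the Pauli matrix $iX_l$, so (5) holds.

Now let $U=U_1U_2$ with $U_1$ elementary. Choose $H_1$ within $\eta/2$ of $a_1U_1R_1$. Conjugation by $R_1$ only changes signs in the exponents of elementary functions. Thus $R_1^{-1}U_2R_1$ is a product of as many elementary functions as $U_2$, over the enlarged base. By induction, choose $H_2$ within $\eta_2$ of $a_2R_1^{-1}U_2R_1R_2$. Since $|a_2|^2$ averages to one over its fresh signs,
$$\|H_1H_2-a_1a_2UR_1R_2\|\le\eta_2\sup|H_1|+\eta/2 .$$
Taking $\eta_2$ small completes the induction. ∎

### F. Separation Condition

**Theorem 1.** Let $0\in\mathcal W\subset\mathbb R^n$, and let $\Phi$ be a spectral constraint for $\mathcal W$. For every $L\ge1$ and $\epsilon>0$, there is a window QC $M$ of length $L$ for $\mathcal W$ such that, for all $\lambda\in\mathbb T$ and $v\in\mathbb C^n$,
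$$v^*\Psi_L(\lambda)^*M\Psi_L(\lambda)v\le\int_{\mathbb T}F_L(\bar\lambda\mu)\,\Phi(\mu,v)\,d\mu+\epsilon|v|^2. \tag{6}$$
For all sufficiently large $L$, the right side is at most $\Phi(\lambda,v)+2\epsilon|v|^2$.

*Proof.* For Hermitian $\Sigma\succeq0$, define
$$\Phi_*(\lambda,\Sigma):=\inf\Big\{\sum_j\Phi(\lambda,v_j):\ \sum_jv_jv_j^*=\Sigma\Big\},$$
where the sums are finite. By Carathéodory's theorem, $n^2+1$ terms suffice. Two $n\times m$ matrices with the same product $VV^*$ differ by a right unitary factor. Hence, if $m\ge n^2+1$ and $V\in\mathbb C^{n\times m}$,
$$\Phi_*(\lambda,VV^*)=\min_{U\text{ unitary}}\ \sum_{j=1}^m\Phi(\lambda,VUe_j). \tag{7}$$
Taking $V=[\Sigma^{1/2}\ \ 0]$ shows that $\Phi_*$ is continuous. By definition, it is convex and positively homogeneous in $\Sigma$.

*Step 1: the constraint passes to $\Phi_*$.* Let $\mathcal Q$ be the convex cone generated by the functions $\hat w\hat w^*$ with $w\in c_{00}(\mathcal W)$. We show that
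$$\int_{\mathbb T}\Phi_*(\lambda,\Sigma(\lambda))\ge0\qquad\forall\,\Sigma\in\mathcal Q. \tag{8}$$
By continuity and homogeneity, it suffices to consider integer coefficients. Then $\Sigma=VV^*$ with $V=[\hat w_1\ \cdots\ \hat w_m]$. Add zero columns so that $m=2^\nu\ge n^2+1$.

Let $U$ and $H$ be as in Lemma 4. Apply Lemma 1 to each column of $H$ and sum:
$$\int_{\mathbb T_+}\mathbb E\sum_j\Phi(\lambda,VHe_j)\ge0 .$$
For each $\epsilon'>0$, continuity and homogeneity give a constant $c$ such that
$$|\Phi(\lambda,v')-\Phi(\lambda,v)|\le\epsilon'|v|^2+c|v'-v|^2 .$$
Replacing $H$ by $aUR$ therefore changes the integral by an amount that vanishes as $\eta\to0$. The factor $R$ only permutes columns and changes their phases, and $\mathbb E|a|^2=1$. Hence
$$\int_{\mathbb T_+}\sum_j\Phi(\lambda,VUe_j)\ge0 .$$
Using a finite net of the unitary group, choose $U(\lambda)$ to attain (7) within any given tolerance. This and conjugate symmetry prove (8).

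*Step 2: a bounded multiplier.* The function $\Phi_*(\lambda,\cdot)$ is the supremum of its linear minorants $\operatorname{tr}(\Pi\,\cdot)$. Each minorant satisfies $v^*\Pi v\le\Phi(\lambda,v)$.

Given $(\lambda_0,\Sigma_0)$ with $\operatorname{tr}\Sigma_0=1$, take a minorant whose gap at $\Sigma_0$ is less than $\epsilon/2$, and add $\frac\epsilon2I$. For $(\lambda,\Sigma)$ near $(\lambda_0,\Sigma_0)$, the resulting matrix satisfies
$$\operatorname{tr}(\Pi\Sigma)\ge\Phi_*(\lambda,\Sigma),\qquad v^*\Pi v\le\Phi(\lambda,v)+\epsilon|v|^2\quad\forall v. \tag{9}$$
By compactness, finitely many such matrices serve all $(\lambda,\Sigma)$. Let $c_0$ bound their norms.

Let $\mathcal P$ be the set of measurable Hermitian functions $\Pi(\lambda)$ that are bounded by $c_0$ and satisfy the second inequality in (9) almost everywhere. This set is convex and weakly compact in $L_2$. For each $\Sigma\in\mathcal Q$, selecting among the finitely many matrices and using (8) gives $\Pi\in\mathcal P$ with $\int\operatorname{tr}(\Pi\Sigma)\ge0$. By Sion's minimax theorem, one $\Pi\in\mathcal P$ works for all $\Sigma\in\mathcal Q$. Thus
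$$\int_{\mathbb T}\hat w^*\Pi\hat w\ge0\qquad\forall w\in c_{00}(\mathcal W). \tag{10}$$
Averaging $\Pi(\lambda)$ with $\overline{\Pi(\bar\lambda)}$ preserves these properties, so we may assume that the two are equal.

*Step 3: a finite window.* Define the real symmetric matrix
$$M:=\frac1L\int_{\mathbb T}\Psi_L\Pi\Psi_L^*,\qquad\text{so that}\qquad\Psi_L(\lambda)^*M\Psi_L(\lambda)=\int_{\mathbb T}F_L(\bar\lambda\mu)\Pi(\mu)\,d\mu. \tag{11}$$
For $r\in\mathcal W^L$, the function $\Psi_L^*r$ is the transform of a member of $c_{00}(\mathcal W)$. Hence $r^\top Mr\ge0$ by (10). Inequality (6) follows from (9) and (11). The last assertion is Fejér's theorem, applied uniformly on $|v|=1$. ∎

## III. Robust Stability Analysis

### A. Problem Formulation

Consider the interconnection of [1], with a disturbance $d$ added to the state equation:
$$\begin{aligned}x(k+1)&=Ax(k)+B_1q(k)+B_2u(k)+d(k),\qquad x(0)=x_0,\\ p(k)&=Cx(k)+D_1q(k)+D_2u(k),\\ u(k)&=\kappa(x(k)).\end{aligned} \tag{12}$$
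The loop is closed by $q=\Delta p$, with $\Delta$ initially at rest.

The only requirement on the controller is $\kappa(0)=0$. Its depth, width and activations are unrestricted. Saturation and static nonlinear functions of the state can be included in $\kappa$. A recurrent network is covered by including its state in $x$.

**Assumption 1.** The nonempty set $\boldsymbol\Delta\subset\mathbb C^{n_q\times n_p}$ is compact and convex. It is closed under complex conjugation and under multiplication by complex scalars of modulus at most one. The matrix $I-\delta D_1$ is invertible for all $\delta\in\boldsymbol\Delta$.

The perturbation class is
$$\mathcal S:=\{\Delta\in\mathbb{RH}_\infty:\ \Delta(\lambda)\in\boldsymbol\Delta\ \ \forall\lambda\in\mathbb T\}.$$
This includes norm balls with any number of full and repeated scalar dynamic blocks.

Write $v=(x,u)$ and define
$$\Gamma(\delta):=[A\ \ B_2]+B_1(I-\delta D_1)^{-1}\delta\,[C\ \ D_2],$$
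$$E(\lambda,\delta):=[I\ \ 0]-\lambda\Gamma(\delta),\qquad K:=\max_{\delta\in\boldsymbol\Delta}\|\Gamma(\delta)\| .$$
By the Poisson formula and convexity, each $\Delta\in\mathcal S$ takes values in $\boldsymbol\Delta$ throughout the closed disk. Hence $\Gamma(\Delta)\in\mathbb{RH}_\infty$, the loop is well posed, and its linear equations read
$$E(\lambda,\Delta(\lambda))\,\hat v=x_0+\lambda\hat d. \tag{13}$$

Let $\mathcal X$ be any set of states containing $0$, such as the polytope on which [1] computes local sectors. Put $\mathcal W:=\{(x,\kappa(x)):x\in\mathcal X\}$.

**Definition 4.** The loop has *uniform gain $\gamma$ on $\mathcal X$* if
$$\|v\|^2\le\gamma^2(|x_0|^2+\|d\|^2) \tag{14}$$
for every $\Delta\in\mathcal S$ and every trajectory with $v\in\ell_2$ whose state stays in $\mathcal X$. It is *robustly stable* if, for some $\gamma$, (14) holds for all $\Delta\in\mathcal S$, all $x_0$ and all $d\in\ell_2$. It is *nominally stable* if the latter holds for $\Delta=0$.

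Every finitely supported $\mathcal W$-valued sequence is, after a shift, a trajectory for the data determined by (13). By truncation, uniform gain $\gamma$ on $\mathcal X$ is therefore equivalent to
$$\|v\|\le\gamma\,\|E(\cdot,\Delta)\hat v\|\qquad\forall v\in c_{00}(\mathcal W),\ \Delta\in\mathcal S. \tag{15}$$

### B. Integral Quadratic Constraints

**Definition 5.** A real symmetric matrix $M_\Delta$ defines an *IQC for $\mathcal S$* if, for the corresponding length $L'$, the multiplier $\Pi_\Delta:=\Psi_{L'}^*M_\Delta\Psi_{L'}$ satisfies $y^*\Pi_\Delta(\lambda)y\ge0$ for all $\lambda\in\mathbb T$ and all $y$ in the closed cone
$$\mathcal K:=\{(p,\delta p):p\in\mathbb C^{n_p},\ \delta\in\boldsymbol\Delta\}.$$

For each fixed $\Delta$, inequality (15) is already an IQC for the network. The difficulty is to replace this infinite family by a single constraint. The first step removes the causality of $\Delta$.

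**Lemma 5.** Under Assumption 1, if (15) holds, then
$$\Phi(\lambda,v):=\gamma^2\min_{\delta\in\boldsymbol\Delta}|E(\lambda,\delta)v|^2-|v|^2$$
is a spectral constraint for $\mathcal W$.

*Proof.* Continuity, symmetry and homogeneity are immediate. Fix $v\in c_{00}(\mathcal W)$. For large $N$, let $v^{N,J}\in c_{00}(\mathcal W)$ consist of $J$ copies of $v$ at spacing $N$. For every continuous matrix function $G$,
$$\frac1J\|G\hat v^{N,J}\|^2=\int_{\mathbb T}F_J(\lambda^N)|G\hat v|^2\ \longrightarrow\ \frac1N\sum_{\lambda^N=1}|G(\lambda)\hat v(\lambda)|^2 \tag{16}$$
as $J\to\infty$.

Let $\delta(\lambda)$ be a trigonometric polynomial with real coefficients and values in $\boldsymbol\Delta$. For large $N$, the function $\Delta=\lambda^N\delta$ belongs to $\mathcal S$, and it equals $\delta$ wherever $\lambda^N=1$. Apply (15) to $v^{N,J}$ and this $\Delta$. Letting $J\to\infty$ and then $N\to\infty$ gives
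$$\|v\|\le\gamma\|E(\cdot,\delta(\cdot))\hat v\| .$$

This inequality extends to every measurable $\delta:\mathbb T\to\boldsymbol\Delta$ with $\delta(\bar\lambda)=\overline{\delta(\lambda)}$, since its Fejér means stay in $\boldsymbol\Delta$ and converge almost everywhere. Using a finite net of $\boldsymbol\Delta$, choose such a function to attain the minimum in $\Phi(\lambda,\hat v(\lambda))$ within any given tolerance. ∎

### C. LMI Condition

Treat $(q,u)$ as free inputs of the linear part of (12), with $d=0$. Append the filters $r_\kappa=\Psi_L(x,u)$ and $r_\Delta=\Psi_{L'}(p,q)$, realized by shift registers. Let $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ describe the extended system from $(q,u)$ to $(r_\kappa,r_\Delta)$. The dissipation LMI of [1, Theorem 2] then takes the form
$$\begin{bmatrix}\mathcal A^\top P\mathcal A-P&\mathcal A^\top P\mathcal B\\ \mathcal B^\top P\mathcal A&\mathcal B^\top P\mathcal B\end{bmatrix}+\begin{bmatrix}\mathcal C&\mathcal D\end{bmatrix}^\top\begin{bmatrix}M_\kappa&0\\0&M_\Delta\end{bmatrix}\begin{bmatrix}\mathcal C&\mathcal D\end{bmatrix}\prec0. \tag{17}$$
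As usual with soft IQCs, $P$ is symmetric but need not be positive definite.

Put $\Pi_\kappa:=\Psi_L^*M_\kappa\Psi_L$ and
$$\mathcal G(\lambda):=\{(x,u,q)\text{ complex}:\ x=\lambda(Ax+B_1q+B_2u)\}.$$
For such vectors, write $v=(x,u)$ and $y=(p,q)$, where $p=Cx+D_1q+D_2u$. By the strict Kalman–Yakubovich–Popov lemma in null-space form [18], (17) has a symmetric solution $P$ if and only if
$$v^*\Pi_\kappa(\lambda)v+y^*\Pi_\Delta(\lambda)y<0\qquad\forall\lambda\in\mathbb T,\ \ 0\ne(x,u,q)\in\mathcal G(\lambda). \tag{18}$$

We also use the following compactness fact.

**(F)** If $h_1,h_2$ are continuous on a compact set, $h_2\ge0$, and $h_1<0$ wherever $h_2=0$, then $h_1\le ch_2-\eta$ for some $c,\eta>0$.

**Theorem 2.** Let Assumption 1 hold, with $\kappa(0)=0$ and $0\in\mathcal X$. The following are equivalent.

(i) The loop has a finite uniform gain on $\mathcal X$.

(ii) LMI (17) holds for some symmetric $P$, some window QC $M_\kappa$ for $\mathcal W$, and some IQC $M_\Delta$ for $\mathcal S$.

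If the gain in (i) is $\gamma$, any window length $L>2K\gamma^2$ suffices for $M_\kappa$. If $\mathcal X$ is the whole state space and the loop is nominally stable, both statements are also equivalent to:

(iii) The loop is robustly stable.

*Proof.* *(i) ⇒ (ii): the network constraint.* Apply Theorem 1 to the function $\Phi$ of Lemma 5. For fixed $\delta$ and $v$,
$$|E(\lambda,\delta)v|^2=|x|^2+|\Gamma(\delta)v|^2-2\operatorname{Re}\big(\lambda x^*\Gamma(\delta)v\big).$$
Convolution with $F_L$ multiplies the last term by $1-1/L$. It therefore changes the expression by at most $2K|v|^2/L$. For $L>2K\gamma^2$ and small $\epsilon$, (6) gives a window QC $M_\kappa$ and $\eta>0$ such that
$$v^*\Pi_\kappa(\lambda)v\le\gamma^2|E(\lambda,\delta)v|^2-\eta|v|^2\qquad\forall\lambda\in\mathbb T,\ \delta\in\boldsymbol\Delta,\ v. \tag{19}$$

*(i) ⇒ (ii): the perturbation constraint.* This step is the full-block S-procedure [5], [6], included for completeness. Fix $\lambda$ and consider the form $h:=v^*\Pi_\kappa(\lambda)v$ on $\mathcal G(\lambda)$.

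Suppose a nonzero element of $\mathcal G(\lambda)$ has $y\in\mathcal K$, say $q=\delta p$. Then $v\ne0$ and $E(\lambda,\delta)v=0$, so $h<0$ by (19). In particular, $h$ is negative definite on the subspace $y=0$. Maximizing $h$ for fixed $y$ therefore defines a Hermitian form $h^\sharp$ on the subspace $\mathcal Y$ of attainable $y$. This form is negative on $(\mathcal K\cap\mathcal Y)\setminus\{0\}$.

Let $Q$ be the orthogonal projection onto $\mathcal Y$. By (F), there are $c,\eta'>0$ such that
$$y^*\Pi_\Delta y:=c|y-Qy|^2-h^\sharp(Qy)-\eta'|y|^2$$
is positive on $\mathcal K\setminus\{0\}$. On $\mathcal G(\lambda)$, the left side of (18) is at most $-\eta'|y|^2$, and it equals $h$ when $y=0$. Thus (18) holds at this $\lambda$.

Both strict inequalities persist for nearby $\lambda$, and both are convex in $\Pi_\Delta$. A partition of unity gives a continuous $\Pi_\Delta(\lambda)$. Average it with $\overline{\Pi_\Delta(\bar\lambda)}$ and take a Fejér mean of high order. By compactness the strict inequalities survive, and by (11) the result has the form $\Psi_{L'}^*M_\Delta\Psi_{L'}$. This proves (18), and hence (ii).

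*(ii) ⇒ (i).* Suppose $E(\lambda,\delta)v=0$ and $v\ne0$. Set $q=(I-\delta D_1)^{-1}\delta[C\ \ D_2]v$. Then $(x,u,q)\in\mathcal G(\lambda)$ and $y\in\mathcal K$, so (18) gives $v^*\Pi_\kappa v<0$. By (F), an inequality of the form (19) holds for some constants. Integrating it with $\delta=\Delta(\lambda)$ and using (1) gives (15) for some finite gain.

*Equivalence with (iii).* Clearly (iii) implies (i). For the converse we use the homotopy argument of [2]. Fix $\Delta\in\mathcal S$, and suppose that the loop with $t_0\Delta$ gives $v\in\ell_2$ for all $x_0$ and $d\in\ell_2$. This is true for $t_0=0$. By (i) and causality, that loop satisfies (14) on every finite horizon.

The loop with $t\Delta$ is the same loop with the additional disturbance $(\Gamma(t\Delta)-\Gamma(t_0\Delta))v$. By uniform continuity of $\Gamma$, this operator has gain at most $1/(2\gamma)$ whenever $t,t_0\in[0,1]$ differ by less than a fixed step. Every truncation of $v$ then has norm at most $2\gamma(|x_0|+\|d\|)$, so $v\in\ell_2$. Finitely many steps reach $t=1$, where (i) gives (14). ∎

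**Remark 1.** Suppose that $\mathcal W$ is bounded and (ii) holds. Then every trajectory with $d=0$ that stays in $\mathcal X$ converges to zero. To see this, truncate $v$ at time $N$. The residual in (15) consists of $x_0$ and the free response of a stable rational filter with bounded past input. Its norm is bounded independently of $N$, so $v\in\ell_2$. The robust region of attraction therefore contains every initial state whose trajectories stay in $\mathcal X$ for all $\Delta\in\mathcal S$. Theorem 2 does not assert that ellipsoidal estimates of that region are exact.

### D. Exact Small-Gain Condition for One Full Block

For one full block, the result can be stated without any description of the network.

**Corollary 1.** Let $\boldsymbol\Delta=\{\delta:\|\delta\|\le\rho\}$ with $\rho>0$ and $\rho\|D_1\|<1$. Let $\kappa(0)=0$, and let the loop be nominally stable. It is robustly stable if and only if there are a real scalar polynomial $\psi$ with no zeros in $|\lambda|\le1$, and constants $0\le\vartheta<1$ and $c\ge0$, such that
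$$\rho^2\|\psi p\|^2\le\vartheta\|\psi q\|^2+c\,(|x_0|^2+\|d\|^2) \tag{20}$$
along (12), for all $x_0$ and all inputs $q,d\in\ell_2$.

*Proof.* Suppose that the loop is robustly stable. Theorem 2 gives (18) with $\Pi_\Delta$ strictly positive on $\mathcal K\setminus\{0\}$, where now $\mathcal K=\{|q|\le\rho|p|\}$. By the S-lemma, at each $\lambda$ there is $m(\lambda)>0$ with
$$\Pi_\Delta(\lambda)\succ m(\lambda)\operatorname{diag}(\rho^2I,-I).$$
A partition of unity, symmetrization and approximation make $m$ a positive cosine polynomial. By the Fejér–Riesz theorem, $m=|\psi|^2$ with $\psi$ as stated. Then (18) and (F) give, for all $\lambda$ and all complex $(x,u,q)$,
$$v^*\Pi_\kappa v+|\psi|^2(\rho^2|p|^2-|q|^2)\le c\,|x-\lambda(Ax+B_1q+B_2u)|^2-\eta|q|^2 .$$
Nominal stability makes $v$ square summable when $q,d\in\ell_2$. Integrating and using (1) gives (20).

Conversely, $\psi$ commutes with $\Delta$, so square-summable closed-loop trajectories satisfy $\|\psi q\|\le\rho\|\psi p\|$. Then (20) bounds $\|q\|$, and nominal stability bounds $\|v\|$, uniformly in $\Delta$. This is statement (i) of Theorem 2. ∎

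### E. A Single Destabilizing Perturbation

Definition 4 requires one gain for all rational perturbations. If irrational perturbations are admitted, this uniformity has no effect on the stability margin.

**Proposition 1.** In the setting of Theorem 2, suppose that (ii) fails. Let $\epsilon>0$ be small enough that $(1+\epsilon)\boldsymbol\Delta$ satisfies Assumption 1. There is one $\Delta\in H_\infty$, with real impulse response and values in $(1+\epsilon)\boldsymbol\Delta$, for which the loop has no finite gain on $\mathcal X$.

*Proof.* Put $\varrho(v,\Delta):=\|E(\cdot,\Delta)\hat v\|/\|v\|$. By Theorem 2, there are nonzero $v_j\in c_{00}(\mathcal W)$ and $\Delta_j\in\mathcal S$ with $\varrho(v_j,\Delta_j)<1/j$. Choose $N_j$ longer than the support of $v_j$, and so large that this inequality persists when the integrals are replaced by averages over $\lambda^{N_j}=1$.

Starting from $\Delta^{(0)}=0$, define
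$$\Delta^{(j)}:=h_j\Delta^{(j-1)}+(1-h_j)\Delta_j,\qquad h_j(\lambda):=\Big(\frac{1-\lambda^{N_j}}2\Big)^{\eta_j}.$$
We have $|h_j|+|1-h_j|\le1+\pi\eta_j/2$, and $h_j\to1$ almost everywhere as $\eta_j\downarrow0$. For any $\eta_j>0$, the function $\Delta^{(j)}$ is continuous and equals $\Delta_j$ where $\lambda^{N_j}=1$. By (16), some repetition $\tilde v_j$ of $v_j$ has $\varrho(\tilde v_j,\Delta^{(j)})<1/j$.

Choose the $\eta_j$ successively so small that:

- $\prod_j(1+\pi\eta_j/2)\le1+\epsilon$;
- $\|\Delta^{(j)}-\Delta^{(j-1)}\|_{L_2}\le2^{-j}$;
- $\varrho(\tilde v_l,\Delta^{(j)})<1/l$ for all $l<j$.

The $L_2$ limit $\Delta$ is analytic, has real coefficients, and takes values in $(1+\epsilon)\boldsymbol\Delta$. It satisfies $\varrho(\tilde v_l,\Delta)\le1/l$ for every $l$. ∎

## IV. Examples

Both examples have one scalar perturbation of norm at most $\rho$. Their nominal loops have finite memory and are stable.

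### A. One ReLU neuron

Consider
$$x_1(k+1)=q(k),\qquad x_2(k+1)=u(k),\qquad u=\max(x_1,0),\qquad p=u-x_2,$$
with disturbances added as in (12).

Sector and off-by-one constraints for slopes in $[0,1]$ also admit the map $u=x_1$, whose gain from $q$ to $p$ is $2$. They therefore cannot certify any $\rho\ge1/2$. Since $u\ge0$, we have $\|(1-\lambda)\hat u\|^2\le2\|u\|^2$, with equality for an impulse. The true gain is thus $\sqrt2$, and the unscaled small-gain test stops at $1/\sqrt2$.

The exact margin is $\pi/4$. To see this, use the expansion
$$|1-\lambda|=\frac4\pi\sum_{k\in\mathbb Z}\frac{\lambda^k}{1-4k^2},\qquad\lambda\in\mathbb T .$$
The loop satisfies $\hat x_1=\lambda\Delta(1-\lambda)\hat u+\hat b$, where $\|b\|$ is bounded by a constant times $|x_0|+\|d\|$. All coefficients with $k\neq0$ in the expansion are negative, and $u\ge0$. Square-summable trajectories therefore satisfy
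$$\|u\|^2=\langle x_1,u\rangle\le\rho\int_{\mathbb T}|1-\lambda||\hat u|^2+\|b\|\|u\|\le\frac{4\rho}\pi\|u\|^2+\|b\|\|u\| .$$
This gives a uniform gain for $\rho<\pi/4$.

For $\rho=\pi/4$, take the two-sided sequence $x_1(k)=1/(1-4k^2)$. Then $u$ is the unit impulse. Let $x_2$ be its delay. The residual vanishes almost everywhere for
$$\delta(\lambda)=\frac\pi4\,\frac{|1-\lambda|}{\lambda(1-\lambda)},$$
which has modulus $\pi/4$. Truncations of this sequence violate the conclusion of Lemma 5 for every $\gamma$. By Theorem 2, the test (17) on the whole state space is feasible exactly when $\rho<\pi/4$.

### B. Transfer of energy between frequencies

Let $G_\pm(\lambda):=((1\pm\lambda)/2)^n$, and consider
$$\hat y=\lambda G_-\hat q,\qquad u=\max(y,0)+\max(-y,0),\qquad\hat p=G_+\hat u,$$
with both filters realized by shift registers.

The gain from $q$ to $p$ is $1$. Both filters have gain $1$, and the network turns a long alternating input into a constant output of the same amplitude. The unscaled small-gain test therefore stops at $\rho=1$.

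An LTI perturbation commutes with both filters, and $\sup_{\mathbb T}|G_+G_-|=2^{-n}$. Since $\|u\|=\|y\|$, the loop is robustly stable for every $\rho<2^n$. The scaling $\psi$ in Corollary 1 cancels for a linear loop, but for ReLU loops omitting it can underestimate the margin by an arbitrarily large factor.
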